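\documentclass[12pt,journal,final,onecolumn]{IEEEtran}

\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother

\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\defeq}{\triangleq}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\osc}{osc}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Complexity Dichotomy for Tracking\\ Primitive Finite-State Stopping Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\{(X_i,Y_i)\}_{i\geq1}$ be i.i.d.\ pairs with a strictly positive law on finite alphabets, and let $S$ be a stopping time of the $X_i$'s, to be tracked from the $Y_i$'s up to a horizon $\kappa$. Niesen and Tchamkerten gave an algorithm for the optimal tradeoff between reaction delay and false-alarm probability $\alpha$. It is exponential in $\kappa$ in general, and polynomial under permutation invariance conditions. They expected any explicit condition for polynomial time to be very restrictive.

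We confirm this for stopping times defined by a strongly connected aperiodic finite automaton. If $S$ is the first time a symbol falls in a given set, the tradeoff curve has polynomially many break-points, and $O(\log\log(1/\alpha))$ bits of memory suffice for optimal tracking. For every other such $S$ and almost every law, the curve has exponentially many break-points. Moreover, for all small $\alpha$ and large enough $\kappa$, every exactly optimal tracker then needs $\Omega(\log(1/\alpha))$ bits, which is the order needed to store all its observations. For one two-state automaton, the number of break-points has the largest possible order, $|\mc{Y}|^\kappa$, for almost every law, and is $\exp(\Theta(\sqrt\kappa))$ for an exceptional law.
\end{abstract}

\begin{IEEEkeywords}
Lower bounds, quickest detection, optimal stopping, finite automata, memory, products of matrices
\end{IEEEkeywords}

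\section{Problem Statement}
\label{sec:intro}

We study the tracking stopping time (TST) problem of Niesen and Tchamkerten~\cite{NT}. Let $\{(X_i,Y_i)\}_{i\geq1}$ be i.i.d.\ with law $P$ on a finite set $\mc{X}\times\mc{Y}$, where $|\mc{Y}|\geq2$. We call $P$ the \emph{source} and assume throughout that it is \emph{positive}, i.e., $P(x,y)>0$ for all $x,y$. Alice stops according to a stopping time (s.t.) $S$ of the $X_i$'s, or at a time-out $\kappa$. Bob sees only the $Y_i$'s. His \emph{tracker} is a possibly randomized s.t.\ $T\in\{0,\ldots,\kappa\}$ of that sequence.\footnote{The value $T=0$ corresponds to the trivial tree in~\cite{NT}.} With $S_\kappa\defeq\min\{S,\kappa\}$, let
\begin{equation}
\label{eq:d}
d(\alpha)\defeq\min_{T:\,\Pp(T<S_\kappa)\leq\alpha}\E(T-S_\kappa)^+ .
\end{equation}
A tracker attaining this minimum is called \emph{optimal}.

The curve $d$ is convex and piecewise linear. Let $M(\kappa)$ be the number of its distinct nonzero slopes, which is the number of break-points up to an additive constant. The algorithm of~\cite{NT} spends one iteration on each slope and has running time $\exp(O(\kappa))$. This becomes polynomial if $S$ and all the trackers produced are permutation invariant~\cite[Corollary 10]{NT}. The closing remarks of~\cite{NT} call for more explicit conditions, and anticipate that these will be very restrictive. We ask how far the polynomial case can be extended, by that algorithm or by any other.

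The number $M(\kappa)$ bounds from below the time needed to list the curve. To measure the difficulty of a single value of $\alpha$, we use a second quantity. A tracker has \emph{$W$ states} if it can be run as follows. At time $n$ it holds a state $Z_n\in\{1,\ldots,W\}$, where $Z_0$ may be random. It stops with a probability depending on $(n,Z_n)$. Otherwise it draws $Z_{n+1}$ from a law depending on $(n,Z_n,Y_{n+1})$. Let $W(\alpha,\kappa)$ be the least number of states of an optimal tracker. Any tree or state table that describes an optimal tracker has at least this size.

We consider stopping times computed by a deterministic automaton with $N$ states, which reads $X_1,X_2,\ldots$ and halts when it meets an undefined transition. Let $A_x$ be the $N\times N$ zero-one matrix of the transitions labeled $x$, so that each row contains at most one $1$. Let the row vector $u$ indicate the initial state. Then
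\begin{equation*}
S=\inf\{n\geq1: uA_{X_1}\cdots A_{X_n}=0\}.
\end{equation*}
We call $S$ \emph{primitive} if it has such an automaton in which some transition is undefined and some power of $\sum_xA_x$ has only positive entries. The second condition says that the transition graph is strongly connected and aperiodic.

\begin{example} {\bf Entrance Times}
\label{eg:entrance}

Let $S=\inf\{n:X_n\in\mc{X}_0\}$ for a nonempty proper subset $\mc{X}_0$ of $\mc{X}$. This s.t.\ is primitive, with $N=1$, and permutation invariant. We call it an \emph{entrance time}.
\end{example}

\begin{example} {\bf Runs of Defects}
\label{eg:run}

Let $X_n\in\{0,1\}$ indicate whether the $n$th item of a production line is defective, and let $Y_n$ be the result of an imperfect test. Let $S$ be the first time $h\geq2$ consecutive items are defective. The length of the current run is the state of a primitive automaton.
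\end{example}

\begin{example} {\bf Buffer Overflow}
\label{eg:queue}

An initially empty buffer gains a packet when $X_n=1$. When $X_n=0$ it loses one, unless it is empty. The first time it holds $h\geq2$ packets is primitive. This is also the alarm time of a CUSUM chart with steps $\pm1$.
\end{example}

\begin{example} {\bf Dominoes}
\label{eg:domino}

Let $\mc{X}=\{1,2\}^2$, and view each symbol as a domino. Let $S$ be the first $n$ at which the left half of $X_n$ differs from the right half of $X_{n-1}$, where the right half of $X_0$ is $1$. Here $N=2$, $u=(1,0)$, and $A_{(i,j)}$ has a single $1$, in position $(i,j)$.
\end{example}

Our main result (Theorem~\ref{thm:main}) singles out Example~\ref{eg:entrance}. For an entrance time, $M(\kappa)$ is at most polynomial in $\kappa$, and $W(\alpha,\kappa)$ is at most polynomial in $\log(1/\alpha)$. For every other primitive s.t., and every source outside a closed set of measure zero, there are constants $c,C>0$ such that
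\begin{equation*}
M(\kappa)\geq e^{c\kappa}\qquad\text{and}\qquad \alpha^{-c}\leq W(\alpha,\kappa)\leq\alpha^{-C}
\end{equation*}
for all small $\alpha$ and all $\kappa\geq C\log(1/\alpha)$. In Examples~\ref{eg:run} and~\ref{eg:queue} this holds for every positive source with $X$ and $Y$ dependent. It follows that a primitive s.t.\ has polynomially many break-points for all sources if and only if it is permutation invariant. Example~\ref{eg:domino} shows that the iteration bound $|\mc{Y}|^\kappa$ of~\cite{NT} is tight up to a constant factor, and that exceptional sources exist.

Later work on the TST problem by Burnashev and Tchamkerten~\cite{BT1,BT2} bounds the tracking error for first-passage times of Gaussian random walks. We know of no earlier lower bound on $M(\kappa)$ or $W(\alpha,\kappa)$. For controlled partially observed Markov chains, hardness results~\cite{PT} and exponential memory lower bounds~\cite{CDH} are known. They rely on specially built models of growing size, whereas our bounds hold for each fixed s.t.\ in a natural class. Our bounds concern exact optimality, as does~\cite{NT}. Approximate solutions can be much cheaper; see~\cite{CG} for running time and~\cite{KY} for memory.

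Section~\ref{sec:opt} describes the optimal trackers and shows that they look only a bounded number of steps ahead. Section~\ref{sec:main} proves the dichotomy, and Section~\ref{sec:domino} analyzes Example~\ref{eg:domino}. Two lemmas on products of matrices are proved in the appendices.

\section{The Optimal Trackers}
\label{sec:opt}

From now on $S$ is primitive. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the automaton and the source, but not on $\kappa$ or $\alpha$. Words over $\mc{Y}$ are written in bold, and $|\bm{y}|$ is the length of $\bm{y}$. The all-ones column vector is $\one$.

Define
\begin{equation*}
B_y\defeq\sum_{x}P(x|y)A_x,\qquad B_{y_1\cdots y_n}\defeq B_{y_1}\cdots B_{y_n},\qquad G(\bm{y})\defeq uB_{\bm{y}}\one .
\end{equation*}
Then $G(y^n)=\Pp(S>n|Y^n=y^n)$. This is positive and does not increase when $y^n$ is extended. From every state, some input of length at most $N$ halts the automaton. Since the source is positive, there is therefore an integer $D$ such that
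\begin{equation}
\label{eq:half}
B_{\bm{z}}\one\leq\tfrac12\one\qquad\text{whenever }|\bm{z}|\geq D .
\end{equation}

Let $G_\kappa(\bm{y})$ equal $G(\bm{y})$ if $|\bm{y}|<\kappa$, and zero otherwise. Since $(T-S_\kappa)^+$ counts the times $k<T$ with $S\leq k$, the Lagrangian of~\eqref{eq:d} is
\begin{equation*}
J_\lambda(T)\defeq\E(T-S_\kappa)^++\lambda\Pp(T<S_\kappa)
=\E\Big(\sum_{k<T}\big(1-G(Y^k)\big)+\lambda G_\kappa(Y^T)\Big).
\end{equation*}
A \emph{continuation} at $\bm{y}$, where $|\bm{y}|<\kappa$, is a non-randomized s.t.\ $\tau$ of the $Y_i$'s with $1\leq\tau\leq\kappa-|\bm{y}|$. Following $\tau$ instead of stopping at $\bm{y}$ changes the conditional cost by $b(\bm{y},\tau)-\lambda a(\bm{y},\tau)$, where
\begin{equation*}
b(\bm{y},\tau)\defeq\E\sum_{j<\tau}\big(1-G(\bm{y}Y^j)\big),\qquad
a(\bm{y},\tau)\defeq G(\bm{y})-\E\, G_\kappa(\bm{y}Y^\tau)\geq0 .
\end{equation*}
The \emph{index} of $\bm{y}$ is
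\begin{equation}
\label{eq:index}
\nu(\bm{y})\defeq\min_{\tau:\,a(\bm{y},\tau)>0}\frac{b(\bm{y},\tau)}{a(\bm{y},\tau)} .
\end{equation}
This is the ratio $g(\bm{y},\mc{T})$ of~\cite{NT}, optimized over subtrees in the manner of the Gittins index~\cite{Gi}. We call $\bm{y}$ a \emph{record} if none of its prefixes has a larger index. For $\lambda>0$, let $T_\lambda$ be the first $n<\kappa$ with $\nu(Y^n)\geq\lambda$, or $\kappa$ if there is no such $n$. The first lemma restates backward induction in these terms.

\begin{lemma}
\label{thm:index}
\mbox{}
\begin{enumerate}
\item[(i)] For $\lambda>0$, the tracker $T_\lambda$ minimizes $J_\lambda$.
\item[(ii)] Every nonzero slope of $d$ equals $-\nu(\bm{y})$ for some $\bm{y}$. If $\bm{y}$ is a record and $G(\bm{y})<1$, then $-\nu(\bm{y})$ is a nonzero slope of $d$.
\item[(iii)] Let $T$ minimize $J_\lambda$, where $\lambda\geq0$, and let $n<\kappa$. If $G(y^n)<1$ and $\nu(y^n)>\lambda$, then $\Pp(T>n|Y^n=y^n)=0$. If $y^n$ is a record and $\nu(y^n)<\lambda$, then $\Pp(T>n|Y^n=y^n)=1$.
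\end{enumerate}
\end{lemma}

\begin{proof}
Some continuation is strictly better than stopping at $\bm{y}$ if and only if $\nu(\bm{y})<\lambda$. Backward induction gives (i).

A segment of $d$ with slope $-\lambda<0$ produces a corner of $\lambda'\mapsto\min_TJ_{\lambda'}(T)$ at $\lambda$. If $\lambda$ is not an index, then $T_{\lambda'}$ is the same for all $\lambda'$ near $\lambda$, and there is no corner. Conversely, let $y^n$ be a record with $G(y^n)<1$, and put $\lambda=\nu(y^n)>0$. For $\lambda'$ slightly above $\lambda$, the tracker $T_{\lambda'}$ does not depend on $\lambda'$; call it $T_{\lambda+}$. By continuity it also minimizes $J_\lambda$. We have $T_\lambda\leq T_{\lambda+}$ always, and $T_\lambda\leq n<T_{\lambda+}$ when $Y^n=y^n$. The two minimizers thus have different delays, and they span a segment of $d$ with slope $-\lambda$. This proves (ii).

A randomized minimizer is a mixture of non-randomized minimizers, so it suffices to prove (iii) for the latter. In the first case $b-\lambda a>0$ for every continuation at $y^n$, so a minimizer cannot pass $y^n$. In the second case, stopping is strictly suboptimal at $y^n$ and at each of its prefixes.
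\end{proof}

In~\cite[Theorem 11]{NT}, looking one step ahead is shown to be optimal under a monotonicity condition. For primitive stopping times, a bounded number of steps always suffices.

\begin{theorem}
\label{thm:look}
For a primitive s.t.\ and a positive source, there is an integer $L$, independent of $\kappa$, such that
\begin{equation}
\label{eq:grow}
\nu(\bm{y}\bm{z})>\nu(\bm{y})\qquad\text{whenever }|\bm{z}|\geq L\text{ and }|\bm{y}\bm{z}|<\kappa .
\end{equation}
Moreover, the minimum in~\eqref{eq:index} is always attained by some $\tau\leq L$.
\end{theorem}

\begin{proof}
Every continuation has $a\leq G(\bm{y})$ and $b\geq1-G(\bm{y})$. The constant continuation $\min\{D,\kappa-|\bm{y}|\}$ has $a\geq G(\bm{y})/2$ and $b\leq D$. Hence
\begin{equation}
\label{eq:sandwich}
\frac{1-G(\bm{y})}{G(\bm{y})}\leq\nu(\bm{y})\leq\frac{2D}{G(\bm{y})}.
\end{equation}
Let $L$ be a multiple of $D$ with $2^{L/D}>4D$. Then~\eqref{eq:half} and~\eqref{eq:sandwich} give~\eqref{eq:grow}.

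Let $\tau$ be the first $j\geq1$ such that $|\bm{y}|+j=\kappa$ or $\nu(\bm{y}Y^j)>\nu(\bm{y})$. By~\eqref{eq:grow}, $\tau\leq L$. For all $\lambda$ slightly above $\nu(\bm{y})$, backward induction shows that $\tau$ is a best continuation, so $b(\bm{y},\tau)<\lambda a(\bm{y},\tau)$. Letting $\lambda$ decrease to $\nu(\bm{y})$ shows that $\tau$ attains the minimum.
\end{proof}

Next we relate the multiplier to the false-alarm probability.

\begin{lemma}
\label{thm:mult}
There is a constant $C_1$ such that, for all $\alpha\in(0,1/2]$ and all $\kappa$, some $\lambda\in[0,\alpha^{-C_1}]$ has the following properties.
\begin{enumerate}
\item[(i)] Every optimal tracker minimizes $J_\lambda$ and stops by time $C_1\log(1/\alpha)$.
\item[(ii)] Some optimal tracker is a mixture of at most two trackers of the form $T_{\lambda'}$.
\item[(iii)] If $\alpha$ is small enough and $\kappa>C_1\log(1/\alpha)$, then $\lambda\geq\alpha^{-c}$.
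\end{enumerate}
\end{lemma}

\begin{proof}
Let $-\lambda$ be a subgradient of $d$ at $\alpha$. If $T$ is optimal and $T'$ has false-alarm probability $\alpha'$, then
\begin{equation*}
J_\lambda(T')\geq d(\alpha')+\lambda\alpha'\geq d(\alpha)+\lambda\alpha\geq J_\lambda(T).
\end{equation*}
So $T$ minimizes $J_\lambda$, and its false-alarm probability is exactly $\alpha$ if $\lambda>0$.

The constant tracker $t=\min\{\kappa,D\lceil\log_2(2/\alpha)\rceil\}$ has false-alarm probability at most $\alpha/2$. Hence $\lambda\alpha/2\leq d(\alpha/2)\leq t$, and $\lambda\leq\alpha^{-C}$. Put $n=D(\lceil\log_2(1+\lambda)\rceil+1)$, which is at most $C\log(1/\alpha)$. If $n<\kappa$, every word of length $n$ has index above $\lambda$, by~\eqref{eq:half} and~\eqref{eq:sandwich}. Lemma~\ref{thm:index}(iii) then gives $T\leq n$, which proves (i). In the same case,
\begin{equation*}
\alpha\geq\Pp(S>n)\geq\big(\min_x\Pp(X_1=x)\big)^n ,
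\end{equation*}
which proves (iii).

Suppose $\lambda>0$. The trackers $T_\lambda$ and $T_{\lambda+}$ remain minimizers for slightly smaller and slightly larger multipliers, respectively. They therefore have the largest and the smallest false-alarm probability among the minimizers of $J_\lambda$, and a mixture of the two is optimal. If $\lambda=0$, then $T_{0+}$ is optimal for the same reason. This proves (ii).
\end{proof}

\section{A Dichotomy for Primitive Stopping Times}
\label{sec:main}

The positive sources on $\mc{X}\times\mc{Y}$ form an open simplex. The terms ``closed'' and ``measure zero'' refer to this simplex and its Lebesgue measure.

\begin{theorem}
\label{thm:main}
Let $S$ be primitive.
\begin{enumerate}
\item[(i)] If $S$ is an entrance time, then for every positive source, all $\kappa$, and all $\alpha\in(0,1/2]$,
\begin{equation*}
M(\kappa)\leq\kappa^{|\mc{Y}|},\qquad W(\alpha,\kappa)\leq C\big(\log(1/\alpha)\big)^{|\mc{Y}|-1}.
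\end{equation*}
\item[(ii)] If $S$ is not an entrance time, then for every positive source outside a closed set of measure zero there are $c,C,\alpha_0>0$ such that
\begin{align}
M(\kappa)&\geq e^{c\kappa} &&\text{for }\kappa\geq C, \label{eq:mainM}\\
\alpha^{-c}\leq W(\alpha,\kappa)&\leq\alpha^{-C} &&\text{for }0<\alpha\leq\alpha_0\text{ and }\kappa\geq C\log(1/\alpha). \label{eq:mainW}
\end{align}
\item[(iii)] If $S$ is not an entrance time, then~\eqref{eq:mainM} and~\eqref{eq:mainW} hold for every positive source such that the matrix $(P(x,y))$ has rank $|\mc{X}|$ and all $B_y$ are nonsingular.
\end{enumerate}
\end{theorem}

The idea is to surround a word by long runs of a single symbol. This makes the word a record, and turns its index into a fixed linear functional of a matrix product, up to a small error. The logarithm of this functional takes an exponentially fine set of values. Any two well separated values can then be placed on opposite sides of Bob's threshold by a common suffix. We need three lemmas.

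Fix a symbol of $\mc{Y}$ and call it $0$. By the Perron--Frobenius theorem~\cite{Se} and~\eqref{eq:half}, $B_0$ has a simple dominant eigenvalue $\rho\in(0,1)$. Let $\ell$ and $r$ be positive left and right eigenvectors for it, with $\ell r=1$. Put
\begin{equation*}
\Lambda\defeq\log(1/\rho),\qquad H_{\bm{w}}\defeq\rho^{-|\bm{w}|}B_{\bm{w}},\qquad f(\bm{w})\defeq\ell H_{\bm{w}}r>0 .
\end{equation*}
Adding zeros at either end of $\bm{w}$ does not change $f(\bm{w})$. Each $H_y$ lies entrywise between two positive multiples of $H_0$, so $|\log f(\bm{w})|\leq C|\bm{w}|$.

\begin{lemma}
\label{thm:record}
There are constants $C_0\in\R$, $\vartheta\in(0,1)$, and $k_0$ such that, for all $k\geq k_0$ and all words $\bm{w},\bm{w}'$,
\begin{equation}
\label{eq:add}
\big|\log f(\bm{w}0^k\bm{w}')-\log f(\bm{w})-\log f(\bm{w}')\big|\leq C\vartheta^k .
\end{equation}
Moreover, if $\bm{y}=0^k\bm{w}0^k$ satisfies $|\bm{y}|+L<\kappa$, then $\bm{y}$ is a record, $G(\bm{y})<1$, and
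\begin{equation}
\label{eq:nuf}
\big|\log\nu(\bm{y})-\big(|\bm{y}|\Lambda-\log f(\bm{w})+C_0\big)\big|\leq C\vartheta^k .
\end{equation}
\end{lemma}

\begin{proof}
For some $\vartheta<1$ and all large $k$, each entry of $H_0^k$ is within a factor $\exp(C\vartheta^k)$ of the corresponding entry of $r\ell$. All matrices involved are nonnegative, so~\eqref{eq:add} follows. Likewise, $uB_{\bm{y}}$ is entrywise within a factor $\exp(C\vartheta^k)$ of $\rho^{|\bm{y}|}(ur)f(\bm{w})\ell$.

For a nonnegative row vector $v$, define
\begin{equation*}
\Phi(v)\defeq\max_{1\leq\tau\leq L}\frac{v\,(\one-\E B_{Y^\tau}\one)}{\E\tau},
\end{equation*}
where $\tau$ ranges over non-randomized stopping times. This function is homogeneous and nondecreasing in each coordinate, and $\Phi(\ell)>0$ by~\eqref{eq:half}. We have $(1-G(\bm{y}))\E\tau\leq b(\bm{y},\tau)\leq\E\tau$. Since $|\bm{y}|+L<\kappa$, Theorem~\ref{thm:look} gives
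\begin{equation*}
\Phi(uB_{\bm{y}})\leq\frac1{\nu(\bm{y})}\leq\frac{\Phi(uB_{\bm{y}})}{1-G(\bm{y})}.
\end{equation*}
Also $G(\bm{y})\leq2^{-\lfloor k/D\rfloor}$. After enlarging $\vartheta$, we obtain~\eqref{eq:nuf} with $C_0=-\log((ur)\Phi(\ell))$.

Let $\bm{y}'$ be the prefix of $\bm{y}$ of length $|\bm{y}|-j$. If $j\geq L$, then $\nu(\bm{y}')<\nu(\bm{y})$ by~\eqref{eq:grow}. If $1\leq j<L$, apply~\eqref{eq:nuf} to $\bm{y}'$ with $k-L$ in place of $k$. This gives $\log\nu(\bm{y}')\leq\log\nu(\bm{y})-j\Lambda+C\vartheta^k$. Hence $\bm{y}$ is a record once $k_0$ is large enough.
\end{proof}

Call the source \emph{regular} if there are words $\bm{w}_1,\bm{w}_2$ such that
\begin{align}
f(\bm{w}_10^{2N}\bm{w}_2)&\neq f(\bm{w}_1)f(\bm{w}_2), \label{eq:R1}\\
\rank(H_0^NH_{\bm{w}_i}H_0^N)&=\rank(H_0^N),\qquad i=1,2. \label{eq:R2}
\end{align}
Informally, \eqref{eq:R1} says that a run of zeros does not wipe out the past completely, and~\eqref{eq:R2} says that $\bm{w}_1$ and $\bm{w}_2$ preserve what is left of it. The next two lemmas are proved in Appendices~\ref{app:regular} and~\ref{app:dense}.

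\begin{lemma}
\label{thm:regular}
Suppose $S$ is not an entrance time. Then every positive source outside a closed set of measure zero is regular. So is every positive source of rank $|\mc{X}|$ for which all $B_y$ are nonsingular.
\end{lemma}

\begin{lemma}
\label{thm:dense}
Let the source be regular. For all $\varepsilon\in(0,1/2)$ and $t\in\R$, there is a word $\bm{w}$ of length at most $C\log(1/\varepsilon)$ such that $\log f(\bm{w})$ is within $\varepsilon$ of $t+\Lambda\mathbb{Z}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For an entrance time, $G(\bm{y})$ depends only on the composition of $\bm{y}$, and hence so does $\nu(\bm{y})$. There are at most $\kappa^{|\mc{Y}|}$ compositions of length less than $\kappa$, so Lemma~\ref{thm:index}(ii) bounds $M(\kappa)$. By Lemma~\ref{thm:mult}, some optimal tracker remembers only one coin toss and the composition of a word of length at most $C_1\log(1/\alpha)$. This proves (i).

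For (ii) and (iii), Lemma~\ref{thm:regular} lets us assume that the source is regular. The upper bound in~\eqref{eq:mainW} follows from Lemma~\ref{thm:mult}(i) by storing all observations.

Let $\varepsilon$ be small, and put $R=\lfloor\Lambda/(20\varepsilon)\rfloor$. By Lemma~\ref{thm:dense} there are words $\bm{v}_1,\ldots,\bm{v}_R$ of length $O(\log(1/\varepsilon))$ such that $\log f(\bm{v}_i)$ is within $\varepsilon$ of $20i\varepsilon+\Lambda\mathbb{Z}$. Thus
\begin{equation}
\label{eq:sep}
|\log f(\bm{v}_i)-\log f(\bm{v}_j)|\geq18\varepsilon\qquad\text{for }i\neq j .
\end{equation}
By appending zeros, we give these words a common length. Choose $k\geq k_0$ with $k=O(\log(1/\varepsilon))$ so that the errors in~\eqref{eq:add} and~\eqref{eq:nuf} are at most $\varepsilon$. The words $\bm{y}_i\defeq0^k\bm{v}_i0^k$ have a common length $n_0\leq C_2\log(1/\varepsilon)$, for a constant $C_2$.

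To prove~\eqref{eq:mainM}, take $\varepsilon=\exp(-\kappa/(2C_2))$ with $\kappa$ large. By Lemma~\ref{thm:record} and~\eqref{eq:sep}, the $\bm{y}_i$ are records with distinct indices. Lemma~\ref{thm:index}(ii) gives $M(\kappa)\geq R\geq e^{c\kappa}$.

To prove the lower bound in~\eqref{eq:mainW}, let $\lambda$ be the multiplier of Lemma~\ref{thm:mult}, so that $\alpha^{-c}\leq\lambda\leq\alpha^{-C_1}$. Take $\varepsilon=\lambda^{-\eta}$, where $\eta>0$ is a small constant. Fix $i\neq j$, and let $\mu$ be the average of $\log f(\bm{v}_i)$ and $\log f(\bm{v}_j)$. Lemma~\ref{thm:dense} provides a word $\bm{w}$ of length $O(\log(1/\varepsilon))$ and an integer $n$ with
\begin{equation*}
|n\Lambda+C_0-\mu-\log f(\bm{w})-\log\lambda|\leq\varepsilon .
\end{equation*}
In particular $n\Lambda=\log\lambda+O(\log(1/\varepsilon))$, uniformly in $i$ and $j$. For $\eta$ small enough, then $\alpha_0$ small enough, and $\kappa\geq C\log(1/\alpha)$ with $C$ large enough, we therefore have
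\begin{equation*}
n\geq n_0+|\bm{w}|+k,\qquad n+L<\kappa,\qquad \nu(\bm{y}_1),\ldots,\nu(\bm{y}_R)<\lambda .
\end{equation*}
Let $\bm{z}$ be $\bm{w}$ followed by zeros, with $|\bm{z}|=n-n_0$. By Lemma~\ref{thm:record}, the word $\bm{y}_i\bm{z}$ is a record, and
\begin{equation*}
\big|\log\nu(\bm{y}_i\bm{z})-\log\lambda-\big(\mu-\log f(\bm{v}_i)\big)\big|\leq3\varepsilon .
\end{equation*}
The same holds for $j$. The numbers $\mu-\log f(\bm{v}_i)$ and $\mu-\log f(\bm{v}_j)$ have opposite signs and modulus at least $9\varepsilon$. Hence $\lambda$ lies strictly between $\nu(\bm{y}_i\bm{z})$ and $\nu(\bm{y}_j\bm{z})$.

Now consider any optimal tracker. It minimizes $J_\lambda$. By Lemma~\ref{thm:index}(iii), it surely continues past $\bm{y}_i$ and past $\bm{y}_j$. It continues past one of $\bm{y}_i\bm{z}$ and $\bm{y}_j\bm{z}$ with probability one, and past the other with probability zero. Consequently no value of $Z_{n_0}$ has positive probability after both $\bm{y}_i$ and $\bm{y}_j$. This holds for all $i\neq j$, so the tracker has at least $R\geq\alpha^{-c}$ states.
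\end{proof}

\begin{corollary}
\label{thm:perm}
For a primitive s.t.\ $S$, the following are equivalent:
(a) $S$ is an entrance time;
(b) $S$ is permutation invariant;
(c) $M(\kappa)$ is polynomially bounded for every positive source;
(d) $M(\kappa)\leq e^{o(\kappa)}$ on a set of sources of positive measure.
\end{corollary}

\begin{proof}
Clearly (a) implies (b), and (c) implies (d). Under (b), $G(\bm{y})$ depends only on the composition of $\bm{y}$ by~\cite[Lemma 8]{NT}, so the proof of Theorem~\ref{thm:main}(i) gives (c). Finally, (d) implies (a) by Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{example}
We return to Examples~\ref{eg:run} and~\ref{eg:queue}, and write $p=P(1|y)\in(0,1)$. For runs, $\det B_y=\pm(1-p)p^{h-1}$. For the buffer, $B_y$ is tridiagonal, and its determinant $\delta_h$ satisfies $\delta_0=1$, $\delta_1=1-p$, and $\delta_h=-p(1-p)\delta_{h-2}$. In both cases $B_y$ is nonsingular. As $\mc{X}$ is binary, the source has rank $|\mc{X}|$ unless $X$ and $Y$ are independent. Theorem~\ref{thm:main}(iii) thus applies to every dependent positive source. For instance, \eqref{eq:mainM} and~\eqref{eq:mainW} hold for the first occurrence of $11$ in fair coin tosses, seen through a binary symmetric channel with any crossover probability in $(0,1/2)$.
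\end{example}

\section{The Domino Stopping Time}
\label{sec:domino}

Theorem~\ref{thm:main} leaves open how large the exponent in~\eqref{eq:mainM} can be, and what happens for exceptional sources. We address both points with Example~\ref{eg:domino}. Here $B_y$ is simply the $2\times2$ table of the probabilities $P((i,j)|y)$.

\begin{theorem}
\label{thm:domino}
Let $S$ be the domino s.t. The following bounds hold for all large $\kappa$.
\begin{enumerate}
\item[(i)] For almost every positive source, $c|\mc{Y}|^\kappa\leq M(\kappa)\leq|\mc{Y}|^\kappa$.
\item[(ii)] For a positive source with $\mc{Y}=\{0,1\}$ and
\begin{equation*}
B_0=\frac15\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad
B_1=\frac14\begin{pmatrix}1&1\\1&1\end{pmatrix},
\end{equation*}
we have $e^{c\sqrt\kappa}\leq M(\kappa)\leq e^{C\sqrt\kappa}$.
\item[(iii)] For a positive source with all $B_y$ of rank one, $M(\kappa)\leq\kappa^C$.
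\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the upper bounds. The index of $\bm{y}$ is determined by $|\bm{y}|$ and $uB_{\bm{y}}$, so by Lemma~\ref{thm:index}(ii) it suffices to count these pairs. In (i), there are fewer than $|\mc{Y}|^\kappa$ words. In (iii), $uB_{\bm{y}}$ is determined by the first and last symbols of $\bm{y}$ and by the number of occurrences of each pair of adjacent symbols. In (ii), $B_1$ has rank one. Hence, for a word of given length that contains a $1$, the vector $uB_{\bm{y}}$ is determined by the numbers of leading and trailing zeros and by the multiset of distances between consecutive ones. This multiset is a partition of an integer below $\kappa$, and there are at most $e^{C\sqrt\kappa}$ of those~\cite{HR}.

\emph{Lower bound in (i).} Parameterize the source by the law of $Y$ and the matrices $B_y$. These range over an open subset of the affine space in which the law and the entries of each matrix sum to one. Fix a bounded continuation $\tau$ and distinct words $\bm{y},\bm{y}'$ of equal length $n$, and consider horizons that $n+\tau$ never reaches. Then
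\begin{equation}
\label{eq:poly}
b(\bm{y},\tau)a(\bm{y}',\tau)-b(\bm{y}',\tau)a(\bm{y},\tau)
\end{equation}
is a polynomial on this affine space, independent of the horizon. We show that it is nonzero by evaluating it at points that need not be sources.

Choose a symbol $\gamma$ whose positions in $\bm{y}$ and $\bm{y}'$ are not the same. Put all the mass of $Y$ on another symbol, so that $\tau$ becomes a constant $t\geq1$. Let
\begin{equation*}
B_y=\begin{pmatrix}1&-z_y\\0&z_y\end{pmatrix},
\end{equation*}
where $z_\gamma=z$ and $z_y=s$ for $y\neq\gamma$. Then $uB_{\bm{y}}=(1,m)$, where
\begin{equation*}
m=-\sum_{k=1}^nz_{y_k}z_{y_{k+1}}\cdots z_{y_n}.
\end{equation*}
The homogeneous parts of this polynomial in $(s,z)$ reveal the positions of $\gamma$. So $m$ differs from the corresponding polynomial $m'$ for $\bm{y}'$. With $\sigma_j=s+\cdots+s^j$ and $\sigma_0=0$, we have $(1,m)B_y^j\one=1-\sigma_j+ms^j$ for $y\neq\gamma$. Therefore
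\begin{equation*}
a(\bm{y},\tau)=\sigma_t+m(1-s^t),\qquad b(\bm{y},\tau)=\sum_{j<t}(\sigma_j-ms^j),
\end{equation*}
and~\eqref{eq:poly} equals
\begin{equation*}
(m'-m)\sum_{j<t}\big((1-s^t)\sigma_j+\sigma_ts^j\big).
\end{equation*}
The sum is positive for $0<s<1$, so~\eqref{eq:poly} is not the zero polynomial.

There are countably many triples $(\bm{y},\bm{y}',\tau)$. Hence, for almost every source, none of the polynomials~\eqref{eq:poly} vanishes. Fix such a source, and let $n=\kappa-L-1$. By~\eqref{eq:grow}, every word of length $n$ has a prefix of length greater than $n-L$ that is a record. This yields at least $|\mc{Y}|^{n-L}$ records, all with $G<1$ when $\kappa$ is large. By Theorem~\ref{thm:look}, a fixed fraction of them have the same length and the same minimizing continuation $\tau\leq L$. Their indices are distinct, and Lemma~\ref{thm:index}(ii) gives $M(\kappa)\geq c|\mc{Y}|^\kappa$.

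\emph{Lower bound in (ii).} Let $\varphi$ be the golden ratio and $\varepsilon_j=\varphi^{-4j-6}$. Then $\rho=\varphi^2/5$, and diagonalizing $B_0$ gives
\begin{equation*}
\one^{\mathsf T}H_0^j\one=\frac{\varphi^3}{\sqrt5}(1+\varepsilon_j).
\end{equation*}
For a subset $I=\{j_1<\cdots<j_h\}$ of $\{1,\ldots,2h\}$, let $\bm{w}_I=10^{j_1}1\cdots10^{j_h}1$. Since $H_1$ is a multiple of $\one\one^{\mathsf T}$, the number $\log f(\bm{w}_I)$ equals $\sum_{j\in I}\log(1+\varepsilon_j)$ plus a term depending only on $h$. If $j$ is the least element on which two such sets differ, their sums differ by at least
\begin{equation*}
\frac{\varepsilon_j}2-\sum_{i>j}\varepsilon_i\geq\frac{\varepsilon_j}4\geq\frac{\varepsilon_{2h}}4 .
\end{equation*}
Pad the $\bm{w}_I$ with zeros to a common length $O(h^2)$, and apply Lemma~\ref{thm:record} with $k$ a large multiple of $h$. For $\kappa\geq Ch^2$, this gives $\binom{2h}{h}\geq2^h$ records with distinct indices.
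\end{proof}

Part (i) also shows that the i.i.d.\ assumption is essential for permutation invariance of $S$ to help. Replace $X_n$ by the state of the automaton at time $n$, with an extra absorbing state for having halted. The pairs now form a Markov chain, and $S$ becomes the first time the absorbing symbol appears, which is permutation invariant. The joint law of $S$ and the $Y_i$'s has not changed, so $M(\kappa)$ is still of order $|\mc{Y}|^\kappa$.

\section{Remarks}

For primitive stopping times and typical positive sources, the polynomial case of~\cite{NT} cannot be extended beyond permutation invariance. Outside that case, every algorithm that lists the break-points takes time exponential in $\kappa$. By~\eqref{eq:mainW} with $\alpha=e^{-\kappa/C}$, so does every algorithm that writes out one optimal tracker as a tree or a state table. These bounds do not apply to implicit descriptions. Indeed, by Theorem~\ref{thm:look}, Bob can run $T_\lambda$ by updating the vector $uB_{\bm{y}}$, with a bounded number of operations on real numbers per observation. The bound~\eqref{eq:mainW} limits how far this vector can be compressed.

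Neither half of primitivity can be dropped from Corollary~\ref{thm:perm}. The first even $n$ with $X_{n-1}=X_n=1$ has a strongly connected automaton of period two. An entrance time delayed by one step has an automaton that is not strongly connected. Neither s.t.\ is permutation invariant. Yet in both cases the index depends only on the last symbol and a bounded number of counts, so $M(\kappa)$ is polynomially bounded.

A classification of all finite-state stopping times remains open, as does the case of sources with zero entries. We also do not know whether $M(\kappa)=|\mc{Y}|^{\kappa-o(\kappa)}$ for almost every source whenever $S$ is primitive and not an entrance time.

\appendices

\section{Proof of Lemma~\ref{thm:regular}}
\label{app:regular}

For $p\in[0,\infty)^{\mc{X}}$, let $B(p)\defeq\sum_xp_xA_x$, and let $\rho(p)$ be its spectral radius. The function $\rho(\cdot)$ is continuous and homogeneous of degree one. For positive $p$ it is a simple eigenvalue, so it and its spectral projection are real analytic there.

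\emph{Step 1: $\rho(\cdot)$ is not linear.} Suppose $\rho(p)=\sum_xc_xp_x$. Then $c_x$ is the spectral radius of $A_x$. All powers of $A_x$ are zero-one matrices, so $c_x\in\{0,1\}$. On the other hand, differentiating at $p=P(\cdot|0)$ gives $c_x=\ell A_xr$, which is positive unless $A_x=0$. Hence the spectral radius of $A=\sum_xA_x$ equals the number $k$ of nonzero matrices $A_x$. Every row sum of $A$ is at most $k$. Multiplying by a positive left eigenvector of $A$ shows that every row sum equals $k$. So no nonzero $A_x$ has a zero row, and $S=\inf\{n:A_{X_n}=0\}$ is an entrance time, contrary to assumption.

\emph{Step 2: a consequence of the failure of~\eqref{eq:R1}.} We use the minimal linear representation of $f$ (see~\cite{BR}). Given a source, let
\begin{equation*}
\mc{U}\defeq\operatorname{span}\{\ell H_{\bm{w}}\},\qquad
\mc{N}\defeq\{v\in\mc{U}:vH_{\bm{w}}r=0\text{ for all }\bm{w}\},\qquad
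\mc{V}\defeq\mc{U}/\mc{N}.
\end{equation*}
Both subspaces are invariant under every $B_y$, so each $B_y$ acts on $\mc{V}$. Note that $\ell\notin\mc{N}$. Suppose~\eqref{eq:R1} fails for all $\bm{w}_1,\bm{w}_2$. Then $vH_0^{2N}-(vr)\ell\in\mc{N}$ for all $v\in\mc{U}$. Thus $H_0^{2N}$ has rank one on $\mc{V}$, and the eigenvalues of $B_0$ on $\mc{V}$ are $\rho,0,\ldots,0$.

\emph{Step 3: sources of full rank.} If all $B_y$ are nonsingular, then~\eqref{eq:R2} holds for all words. If~\eqref{eq:R1} fails for all words, Step~2 forces $\dim\mc{V}=1$. When the source has rank $|\mc{X}|$, each $A_x$ is a linear combination of the $B_y$'s, and so acts on $\mc{V}$ as a scalar $c_x$. Then $\sum_xc_xp_x$ is an eigenvalue of $B(p)$ for all $p$. It equals the simple eigenvalue $\rho(p)$ at $p=P(\cdot|0)$, hence nearby, hence everywhere by analyticity. This contradicts Step~1 and proves the second assertion.

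\emph{Step 4: some source satisfies~\eqref{eq:R1}.} By Step~1 there is a segment $p(t)=(1-t)p+tp'$, $t\in[0,1]$, of positive probability vectors along which $\rho(\cdot)$ is not affine. For $t<1$, take a source with $P(\cdot|0)=p(t)$ and $P(\cdot|y)=p'$ for $y\neq0$. Let $\mc{V}_t$ be its quotient space. Every $B(p(s))$ is a linear combination of $B(p(t))$ and $B(p')$, and so acts on $\mc{V}_t$.

The characteristic polynomial of this action is a divisor of $\det(\zeta\,\mathrm{Id}-B(p(s)))$ in $\R[s,\zeta]$, monic in $\zeta$. There are only finitely many such divisors. So, as $t$ varies, the trace of $B(p(s))$ on $\mc{V}_t$ ranges over finitely many affine functions of $s$. If~\eqref{eq:R1} failed for all words and all $t<1$, then by Step~2 one of these functions would agree with $\rho(p(t))$ at infinitely many $t\in[0,1]$. By analyticity $\rho(p(t))$ would be affine, a contradiction.

\emph{Step 5: conclusion.} Fix words $\bm{w}_1,\bm{w}_2$ for which~\eqref{eq:R1} holds at some source. The difference of the two sides of~\eqref{eq:R1} is then an analytic function of the source that is not identically zero. Let $k$ be the largest rank of $B(p)^N$ over positive probability vectors $p$. For $i=1,2$, consider the sum of the squared $k\times k$ minors of $B_0^NB_{\bm{w}_i}B_0^N$. This is analytic, and~\eqref{eq:R2} holds wherever it is nonzero. It is nonzero when $X$ is independent of $Y$ and has a maximizing law $p$, because the rank of $B(p)^n$ is constant for $n\geq N$. The product of these three functions is a nonzero analytic function on a connected open set. Its zero set is closed and has measure zero, and every source outside it is regular.

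\section{Proof of Lemma~\ref{thm:dense}}
\label{app:dense}

We bound the characteristic function of $\log f(\bm{w})$, for a suitable random word $\bm{w}$, at frequencies exponentially large in $|\bm{w}|$. The cancellation method is due to Dolgopyat~\cite{Do}; see Naud~\cite{Na} for a version on Cantor sets, and Li~\cite{Li} for such estimates for Zariski dense random walks on split semisimple groups. Our matrices may be singular and need not generate such a group, so we give a direct argument.

For positive vectors, Hilbert's projective distance is
\begin{equation*}
d_H(v,v')\defeq\log\max_{i,k}\frac{v_iv'_k}{v'_iv_k}.
\end{equation*}
We use Birkhoff's theorem~\cite{Bi,Se} in the following form, for both row and column vectors. A nonnegative matrix with no zero row or column does not increase $d_H$. If $K$ is a positive matrix with $K_{ik}K_{jl}\leq e^\theta K_{il}K_{jk}$ for all indices, then the image of the positive vectors under $K$ has diameter at most $\theta$, and $K$ multiplies distances by at most $\tanh(\theta/4)\leq\theta$.

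\begin{lemma}
\label{thm:rigid}
Let $\Omega'\subset\Omega$ be nonempty sets of probability vectors with entries bounded away from zero and with the same linear span. There is $C=C(\Omega,\Omega')$ such that, for all positive vectors $q,q'$, the function $\psi(v)=\log(\langle v,q'\rangle/\langle v,q\rangle)$ satisfies
\begin{equation*}
|\psi(v)-\psi(v')|\leq C\,d_H(v,v')\,\osc_{\Omega'}\psi\qquad\text{for }v,v'\in\Omega,
\end{equation*}
where $\osc_{\Omega'}\psi\defeq\sup_{\Omega'}\psi-\inf_{\Omega'}\psi$.
\end{lemma}

\begin{proof}
Fix $v_0\in\Omega'$ and rescale $q,q'$ so that $\langle v_0,q\rangle=\langle v_0,q'\rangle=1$. This changes $\psi$ by a constant. Now $q$ and $q'$ are bounded, and $\langle v,q\rangle$ and $\langle v,q'\rangle$ lie in $[1/C,C]$ for $v\in\Omega$. Put $e=q'-q$ and $\omega=\osc_{\Omega'}\psi$. Since $\psi(v_0)=0$, we have $|\langle v,e\rangle|\leq C\omega$ on $\Omega'$. Choosing a basis from $\Omega'$ gives $|\langle v,e\rangle|\leq C\omega\|v\|_1$ on the whole span. Next, $\psi(v)=\log(1+\langle v,e\rangle/\langle v,q\rangle)$, and
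\begin{equation*}
\frac{\langle v,e\rangle}{\langle v,q\rangle}-\frac{\langle v',e\rangle}{\langle v',q\rangle}
=\frac{\langle v-v',e\rangle}{\langle v,q\rangle}
+\frac{\langle v',e\rangle\langle v'-v,q\rangle}{\langle v,q\rangle\langle v',q\rangle}.
\end{equation*}
Hence $|\psi(v)-\psi(v')|\leq C\omega\|v-v'\|_1$. Finally, $\|v-v'\|_1\leq\exp(d_H(v,v'))-1\leq Cd_H(v,v')$ on $\Omega$.
\end{proof}

\emph{Step 1: the building blocks.} Let $\mc{H}$ be the monoid generated by $H_0$ and the two matrices $h_i\defeq H_0^NH_{\bm{w}_i}H_0^N$. Each of its elements is of the form $H_{\bm{w}}$, and so has no zero row or column. The matrix $H_0$ acts bijectively on the row space and on the column space of $H_0^N$. By~\eqref{eq:R2}, so does every element of $\mc{H}$. These two spaces contain $\ell$ and $r$, respectively.

Choose a finite set $\Sigma\subset\mc{H}$, containing the identity, such that $\ell\Sigma$ has the same span as $\ell\mc{H}$, and $\Sigma r$ has the same span as $\mc{H}r$. We treat $\Sigma$ as an alphabet. Let $\theta\in(0,1/4)$ be a parameter, to be fixed in Step~2. Since $H_0^j\to r\ell$, there is $j$ such that $H_0^j$ is positive and satisfies Birkhoff's condition with this $\theta$. For $s\in\Sigma$, put $K_s\defeq H_0^js$. For a string $\bm{t}$ over $\Sigma$, let $K_{\bm{t}}$ be the corresponding product. Each $K_s$ is positive, $\ell K_s=\ell s$, and $K_{\mathrm{Id}}r=r$.

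For positive column vectors $q,q'$, let $\psi(v)=\log(vq'/vq)$ and
\begin{equation*}
\Delta(q,q')\defeq\max_{s,s'\in\Sigma}|\psi(\ell s)-\psi(\ell s')| .
\end{equation*}
This is a pseudometric that is unchanged by rescaling $q$ or $q'$. If the strings $\bm{t}$ and $\bm{t}'$ share their last $k\geq1$ letters, then
\begin{equation}
\label{eq:left}
|\psi(\ell K_{\bm{t}})-\psi(\ell K_{\bm{t}'})|\leq C\theta^k\Delta(q,q'),
\end{equation}
where $C$ \emph{does not depend on $\theta$}. Indeed, $d_H(\ell K_{\bm{t}},\ell K_{\bm{t}'})\leq\theta^k$, and both vectors are within distance $\theta$ of $\ell s$, where $s$ is the last letter. So we may apply Lemma~\ref{thm:rigid}, with $\Omega'$ the normalized vectors $\ell s$, $s\in\Sigma$, and with $\Omega$ the positive probability vectors in their span that are within distance one of $\Omega'$. Neither set depends on $\theta$.

\emph{Step 2: a cancellation inequality.} In this step no constant depends on $\theta$. Let $s_1,s_2,\ldots$ be i.i.d.\ and uniform on $\Sigma$, and let $\xi>0$. For positive $q$, define
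\begin{align*}
F_n(q)&\defeq\E\exp\big(\mathrm{i}\xi\log(\ell K_{s_1}\cdots K_{s_n}q)\big),\\
V_n(q)&\defeq\E_s|F_n(K_sq)-F_{n+1}(q)|^2,\\
\Gamma_n(q)&\defeq\sum_{k=1}^n\theta^k\,\E_{|\bm{t}|=k+1}|F_{n-k}(K_{\bm{t}}q)|^2 .
\end{align*}
Here $\E_s$ and $\E_{|\bm{t}|=k}$ denote uniform averages over letters and strings. Note that $F_{n+1}(q)=\E_sF_n(K_sq)$.

Suppose $\beta\defeq\xi\Delta(q,q')\leq1$, and let $\chi(\bm{t})=\exp(\mathrm{i}\xi\psi(\ell K_{\bm{t}}))$. For $s\in\Sigma$,
\begin{equation*}
F_n(K_sq')=\E\Big(\chi(s_1\cdots s_ns)\exp\big(\mathrm{i}\xi\log(\ell K_{s_1}\cdots K_{s_n}K_sq)\big)\Big).
\end{equation*}
Write $\chi(s_1\cdots s_ns)$ as $\chi(s)$ plus a telescoping sum over $k=1,\ldots,n$. The $k$th term is the difference between the values of $\chi$ on the suffixes of lengths $k+1$ and $k$. By~\eqref{eq:left} it has modulus at most $C\theta^k\beta$, and it does not depend on $s_1,\ldots,s_{n-k}$. Averaging over these letters first, and then using the Cauchy--Schwarz inequality, we get
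\begin{equation*}
|F_n(K_sq')-\chi(s)F_n(K_sq)|
\leq C\beta\sum_{k=1}^n\theta^k\,\E_{|\bm{t}|=k}|F_{n-k}(K_{\bm{t}}K_sq)|
\leq C\beta\sqrt{\Gamma_n(q)} .
\end{equation*}
Also $|F_n(K_sq)-F_{n+1}(q)|^2\leq|\Sigma|V_n(q)$, and similarly for $q'$. Hence, for every $s\in\Sigma$,
\begin{equation*}
|F_{n+1}(q')-\chi(s)F_{n+1}(q)|\leq C\Big(\sqrt{V_n(q)}+\sqrt{V_n(q')}+\beta\sqrt{\Gamma_n(q)}\Big).
\end{equation*}
Apply this to two letters $s,s'$ that attain $\Delta(q,q')$, and subtract. Since $|\chi(s)-\chi(s')|=2\sin(\beta/2)\geq\beta/2$, we obtain
\begin{equation}
\label{eq:cancel}
\beta^2|F_{n+1}(q)|^2\leq C_3\big(V_n(q)+V_n(q')+\beta^2\Gamma_n(q)\big),
\end{equation}
with $C_3$ independent of $\theta$, $n$, and $\xi$. We now fix $\theta$ so small that
\begin{equation}
\label{eq:theta}
C_3\sum_{k\geq1}(2\theta)^k\leq\tfrac12 .
\end{equation}
From here on, constants may depend on $\theta$.

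\emph{Step 3: the sizes of cylinders.} Let $\Omega$ now consist of the normalized vectors $K_{\bm{t}}r$, over all finite strings $\bm{t}$, including the empty string $\emptyset$. Their entries are bounded away from zero. Define
\begin{equation*}
\delta(\bm{t})\defeq\sup_{q,q'\in\Omega}\Delta(K_{\bm{t}}q,K_{\bm{t}}q')
=\max_{s,s'\in\Sigma}\ \osc_{q\in\Omega}\log\frac{\ell sK_{\bm{t}}q}{\ell s'K_{\bm{t}}q}.
\end{equation*}
We claim that, for all strings $\bm{t},\bm{t}'$ and all letters $s$,
\begin{equation}
\label{eq:cyl}
\delta(\emptyset)>0,\qquad \delta(\bm{t}s)\geq c\,\delta(\bm{t}),\qquad \delta(\bm{t}\bm{t}')\leq C\theta^{|\bm{t}'|}\delta(\bm{t}).
\end{equation}

Suppose $\delta(\emptyset)=0$. Then $\Delta(r,K_{s'}r)=0$ for all $s'$. Since $\Sigma$ contains the identity, this means $\ell sH_0^js'r=(\ell sr)(\ell s'r)$ for all $s,s'\in\Sigma$. By bilinearity, $vH_0^jq=(vr)(\ell q)$ for all $v\in\operatorname{span}\ell\mc{H}$ and $q\in\operatorname{span}\mc{H}r$. The matrix $H_0$ is bijective on the first span and fixes $r$, so $vq=(vr)(\ell q)$ as well. Taking $v=\ell h_1$ and $q=h_2r$ contradicts~\eqref{eq:R1}.

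For the second claim, $K_s$ maps the span of $\Omega$ injectively into itself. So the normalized image of $\Omega$ under $K_s$ is a subset of $\Omega$ with the same span. Apply Lemma~\ref{thm:rigid} with this subset as $\Omega'$, noting that $\Omega$ has finite diameter. (This is a projective analogue of the uniform perfectness of self-affine sets~\cite{XYS}.) For the third claim, apply Lemma~\ref{thm:rigid} with $\Omega'=\Omega$, noting that $K_{\bm{t}'}\Omega$ has diameter at most $\theta^{|\bm{t}'|}$ when $\bm{t}'$ is nonempty.

\emph{Step 4: a coupling at distance $1/\xi$.} Let $m$ be large, and put $Q_n\defeq K_{s_{n+1}}\cdots K_{s_m}r$. Assume that $n<m/2$ and $2\pi/\Lambda\leq\xi\leq e^{c_0m}$, where $c_0>0$ is a small constant. By~\eqref{eq:cyl} there is a constant $m_0$ such that $\delta(\bm{t}\bm{t}')\leq\delta(\bm{t})/8$ whenever $|\bm{t}'|=m_0$.

Let $Q=Q_{n+1}$, and let $\bm{t}$ be the shortest prefix of $s_{n+2}s_{n+3}\cdots$ with $\delta(\bm{t})\leq1/\xi$. By~\eqref{eq:cyl},
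\begin{equation*}
\delta(\bm{t})\geq c/\xi\qquad\text{and}\qquad|\bm{t}|\leq C\log(2+\xi).
\end{equation*}
For $c_0$ small and $m$ large, at least $m_0$ of the letters $s_{n+2},\ldots,s_m$ come after $\bm{t}$. Form $Q'$ by keeping $\bm{t}$ and resampling all the later letters. Since $|\bm{t}|$ is a stopping time, $Q'$ has the same law as $Q$. Moreover, $\xi\Delta(Q,Q')\leq1$ always.

Condition on the letters of $Q$. By the triangle inequality, there is a string $\bm{t}'$ with $\Delta(Q,K_{\bm{t}}K_{\bm{t}'}r)\geq\delta(\bm{t})/4$. Because $K_{\mathrm{Id}}r=r$, we may assume $|\bm{t}'|\geq m_0$. With probability $p_0\defeq|\Sigma|^{-m_0}$, the first $m_0$ resampled letters agree with those of $\bm{t}'$, and then $\Delta(Q,Q')\geq\delta(\bm{t})/8$. Thus there is a constant $\beta_0>0$ such that $\xi\Delta(Q,Q')\in[\beta_0,1]$ with conditional probability at least $p_0$. By~\eqref{eq:cancel},
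\begin{equation}
\label{eq:avg}
p_0\,\E\big(|F_{n+1}(Q)|^2-C_3\Gamma_n(Q)\big)^+\leq2C_3\beta_0^{-2}\,\E V_n(Q).
\end{equation}

\emph{Step 5: decay and density.} Let $I_n\defeq\E|F_n(Q_n)|^2$ for $0\leq n\leq m$. Then $I_0=1$, $I_m=|F_m(r)|^2$, and
\begin{equation*}
I_n-I_{n+1}=\E V_n(Q_{n+1})\geq0,\qquad \E\Gamma_n(Q_{n+1})=\sum_{k=1}^n\theta^kI_{n-k}.
\end{equation*}
With $C_4=2C_3/(p_0\beta_0^2)$, inequality~\eqref{eq:avg} gives, for $n<m/2$,
\begin{equation*}
(1+C_4)I_{n+1}\leq C_4I_n+C_3\sum_{k=1}^n\theta^kI_{n-k}.
\end{equation*}
Let $\gamma=(C_4+\frac12)/(C_4+1)\in(\frac12,1)$. By induction and~\eqref{eq:theta}, $I_n\leq\gamma^n$ for $n\leq m/2$. Since $I_n$ is nonincreasing,
\begin{equation}
\label{eq:fourier}
|F_m(r)|^2\leq\gamma^{\lfloor m/2\rfloor}\qquad\text{for }2\pi/\Lambda\leq\xi\leq e^{c_0m}.
\end{equation}

Now $\ell K_{s_1}\cdots K_{s_m}r=f(\bm{w})$ for a random word $\bm{w}$ over $\mc{Y}$ of length at most $Cm$. Let $\mu$ be the law of $\Lambda^{-1}\log f(\bm{w})$ modulo one. The modulus of its $h$th Fourier coefficient $\hat\mu(h)$ is $|F_m(r)|$ at $\xi=2\pi h/\Lambda$. The Erd\H{o}s--Tur\'an inequality~\cite[Chapter 2]{KN} states that, for every arc $\mc{I}$ and every integer $R\geq1$,
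\begin{equation*}
\big|\mu(\mc{I})-|\mc{I}|\big|\leq C\Big(\frac1R+\sum_{h=1}^R\frac{|\hat\mu(h)|}{h}\Big).
\end{equation*}
Take $R=\lfloor\Lambda e^{c_0m}/(2\pi)\rfloor$. By~\eqref{eq:fourier}, the right-hand side is at most $e^{-cm}$ for large $m$. So every arc longer than $e^{-cm}$ has positive mass. Choosing $m$ to be a large multiple of $\log(1/\varepsilon)$ proves the lemma.

\end{document}
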